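\documentclass[twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corol}{Corollary}

\title{CSC Paths to a Circle: A Short Proof\\ from Legendre's Length Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\it A vehicle with minimum turn radius $r$ has to reach a target circle tangentially. For a circle of radius $r$ lying more than $4r$ from the start, Manyam, Casbeer, Von Moll and Fuchs described how the length of each CSC path depends on the point of arrival. If the last arc turns against the circle, the extrema at which the first arc is present occur when the straight segment points at the center. If it turns with the circle, the length is linear apart from one jump. We give a short proof based on a classical formula that writes length as an integral over the heading. The straight segment drops out of this integral, so all path types are treated together and no segment length or turning angle has to be solved for.}
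\end{abstract}

\section{INTRODUCTION}

A fixed-wing aircraft that is sent to loiter over a point must join a circle around that point with its heading along the circle. The point of entry is free, and so it is useful to know how the length of the approach depends on it.

Dubins \cite{dubins} showed that a shortest path of bounded curvature between two configurations is of type CSC or CCC. Here C is an arc of the minimum turn radius $r$, turning left (L) or right (R), S is a straight segment, and any piece may have zero length. When the two positions are more than $4r$ apart, a shortest path is found among the four CSC types \cite{bui,goaoc}.

The lengths of the CSC paths to a circle were characterized in \cite{manyam}. That proof solves for the three pieces in coordinates and differentiates the resulting radicals and arctangents, once for LSL and once for RSL. Pontryagin's maximum principle is applied to the problem in \cite{balluchi,chen}. Chen \cite{chen} proves, with credit to Balluchi and Sou\`eres \cite{balluchi}, that if the overall shortest path is of type CSC then its segment is collinear with the center. His argument is brief and covers all radii and distances. It rests on the maximum principle with its transversality conditions, and it does not address the maxima or the slope of the length. Derivatives of the CSC length in the terminal heading are computed in \cite{goaoc}. In \cite{kirszenblat}, an elastic band model gives one variation formula for turning the final configuration and another for translating it. The slope found in \cite{manyam} can also be obtained by combining these two.

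In this paper, we prove the results of \cite{manyam} from a single observation. Up to a constant, the length of a path that ends tangentially on the circle is the integral, over the heading, of the signed distance from the center to the tangent line. Moving the point of arrival changes only the limits of integration, and the slope is read off from the fundamental theorem of calculus. The argument needs no optimal control, no variation formula for the separate pieces, and no distinction between left and right turns.

The integral formula is the classical rectification formula of Legendre, which for closed convex curves is Cauchy's perimeter formula \cite{santalo}. Reducing the problem to two coordinates by rotational symmetry is familiar from optimal synthesis \cite{lagache}, and the continuous passage between CSC types at a vanishing arc was noted in \cite{intercept}. Our contribution is the proof assembled from these ideas. We also make one restriction explicit. The proof in \cite{manyam} concerns only positions where the length is differentiable, and we show that its conclusion can fail where the first arc vanishes.

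\subsection{Problem Statement}

Fix a starting position, a starting heading $\theta_i$, a target circle with center $O$, and a direction of travel on that circle. A path that arrives at the angular position $\alpha$ must have final heading $\alpha-\frac{\pi}{2}$ for clockwise travel and $\alpha+\frac{\pi}{2}$ for counter-clockwise travel. We seek the extrema in $\alpha$ of the length of each CSC type, and the shortest path among all types.

\subsection*{Notations:}

\begin{center}
\begin{tabular}{rp{2.5in}}
$C_1,C_2$: & Circles carrying the first and last arcs\\
$C_3$: & Target circle\\
$P,Q$: & Start and end of the straight segment\\
$L,L_S$: & Lengths of the path and of the segment\\
$a,b$: & Signed angles of the first and last arcs, positive for L; any real values are allowed\\
$\phi_1,\phi_2$: & $|a|$ and $|b|$; for the path of a named type, such as LSL, they lie in $[0,2\pi)$\\
$H$: & Signed distance from the line of the segment to $O$, positive when $O$ is on the left
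\end{tabular}
\end{center}

\section{Main Result}

We work under the hypotheses of \cite{manyam}.

\begin{assumption}\label{as:far}
Every point of $C_3$ is more than $4r$ from the starting position.
\end{assumption}

\begin{assumption}\label{as:rad}
The circle $C_3$ has radius $r$.
\end{assumption}

By Assumption \ref{as:far}, the centers of $C_1$ and $C_2$ are more than $2r$ apart. Exactly one common tangent then leads from $C_1$ to $C_2$ in agreement with their orientations, so each type has exactly one path for each $\alpha$. A reflection exchanges L with R and reverses the direction on $C_3$. It is therefore enough to state the results for LSL and RSL.

\subsection{Clockwise tangential direction}

\begin{prop}\label{prop:cw}
Under Assumptions \ref{as:far} and \ref{as:rad}, let $L(\alpha)$ be the length of the LSL path, or of the RSL path, with clockwise arrival.
\begin{enumerate}
\item[(i)] At a position with $\phi_1\neq0$, $L$ has a local extremum if and only if the line of the segment passes through $O$. This happens exactly when $\phi_2=\frac{\pi}{3}$, which gives a minimum, or $\phi_2=\frac{5\pi}{3}$, which gives a maximum.
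\item[(ii)] If $\phi_1\neq0$ for all $\alpha$, each of these two values is taken at exactly one position, and they give the global minimum and maximum.
\end{enumerate}
\end{prop}

\subsubsection{Length of a CSC path}

The following derivation uses neither assumption and applies to both directions of arrival. Let $z$ be the position, $s$ the arc length and $t$ the heading along a path. Let $T=(\cos t,\sin t)$ and $N=(-\sin t,\cos t)$, and write
\[
O-z=mT+hN .
\]
Thus the center lies $m$ ahead of the vehicle and $h$ to its left. From $dz=T\,ds$, $dT=N\,dt$ and $dN=-T\,dt$ we get
\begin{equation}\label{eq:frame}
dm=h\,dt-ds,\qquad dh=-m\,dt .
\end{equation}
Let $m_0$ be the starting value of $m$. Tangential arrival means that $m$ ends at $0$, so the first identity integrates to Legendre's formula
\begin{equation}\label{eq:legendre}
L=m_0+\int h\,dt .
\end{equation}

Let $m_1(a),h_1(a)$ be the values of $m,h$ after a turn through the angle $a$ from the start. Let $m_2(b),h_2(b)$ be their values at the beginning of a turn through the angle $b$ that ends on $C_3$ with the prescribed heading. These four functions are continuous on $\mathbb{R}$, and \emph{none of them depends on $\alpha$}, because a rotation about $O$ preserves $m$ and $h$.

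The two arcs have the same heading at their free ends $P$ and $Q$ when
\begin{equation}\label{eq:angle}
a+b\equiv\alpha\mp\tfrac{\pi}{2}-\theta_i \pmod{2\pi},
\end{equation}
with the upper sign for clockwise arrival. In that case $Q-P=(m_1-m_2)T+(h_1-h_2)N$. So the arcs join into a CSC path exactly when
\begin{equation}\label{eq:join}
h_1(a)=h_2(b),\qquad m_1(a)-m_2(b)\ge0 .
\end{equation}
The common value on the left is $H$, and the difference on the right is $L_S$. Since $dt=0$ on the segment, \eqref{eq:legendre} becomes
\begin{equation}\label{eq:length}
L=m_0+\int_0^a h_1(x)\,dx+\int_0^b h_2(x)\,dx .
\end{equation}
Both integrands equal $H$ at their upper limits, and the sum of these limits moves at the same rate as $\alpha$. This is the reason for the next lemma.

\begin{lemma}\label{lem:slope}
Every CSC path to $C_3$ with $L_S>0$ belongs to a family of CSC paths, indexed by $\alpha$ in an open interval around its own position, in which $a$, $b$ and $L$ are continuously differentiable and
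\[
\frac{dL}{d\alpha}=H,\qquad \frac{db}{d\alpha}=\frac{m_1(a)}{L_S}.
\]
The signs of $a$ and $b$ may change within the family.
\end{lemma}

\begin{proof}
The short verification is in the Appendix.
\end{proof}

\begin{corol}\label{cor:slope}
In such a family, $|dL/d\alpha|$ is the distance from $O$ to the line of the segment. For clockwise arrival under Assumption \ref{as:rad},
\begin{equation}\label{eq:H}
\frac{dL}{d\alpha}=H=
\begin{cases}
r-2r\cos b, & b\ge0,\\
-r, & b\le0.
\end{cases}
\end{equation}
\end{corol}

\begin{proof}
Only $H$ has to be found. If $b\le0$, the last arc lies on $C_3$, and $H=-r$. If $b\ge0$, the center of $C_2$ is $Q+rN$. The point $O$ is $2r$ from this center, along the right-hand normal at arrival. Hence
\[
O-Q=rN-2r(N\cos b-T\sin b),
\]
where $T,N$ are taken on the segment.
\end{proof}

\subsubsection{LSL and RSL paths}

\begin{proof}[Proof of Proposition \ref{prop:cw}]
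The start is more than $5r$ from $O$, and each arc lies on a circle of diameter $2r$. So every CSC path has $|OP|>3r\ge|OQ|$. As $|OP|^2=m_1^2+H^2$ and $|OQ|^2=m_2^2+H^2$, we have $|m_1|>|m_2|$. Together with $m_1\ge m_2$, this gives $L_S>0$ and $m_1>0$. Thus Lemma \ref{lem:slope} always applies, and
\begin{equation}\label{eq:mono}
db/d\alpha>0 .
\end{equation}

(i) Where $\phi_1,\phi_2\neq0$, the family of Lemma \ref{lem:slope} keeps its type and has $b=\phi_2$. By \eqref{eq:H} and \eqref{eq:mono}, $L$ falls while $0<\phi_2<\frac{\pi}{3}$, rises while $\frac{\pi}{3}<\phi_2<\frac{5\pi}{3}$, and falls while $\frac{5\pi}{3}<\phi_2<2\pi$. The two turning points are exactly the zeros of $H$.

Where $\phi_1\ne0$ and $\phi_2=0$, the lemma with $b=0$ gives the paths just after this position, and with $b=2\pi$ it gives those just before. So $L$ drops by $2\pi r$ and then continues to fall. This is not an extremum, and here $H=-r\neq0$.

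(ii) Now $a$ is continuous and periodic in $\alpha$. By \eqref{eq:angle} and \eqref{eq:mono}, $\phi_2$ increases once through $[0,2\pi)$ during one revolution, begun where $\phi_2=0$. Meanwhile $L$ falls, rises and falls, and tends to its initial value plus $2\pi r$. The second fall therefore lies entirely above the first, and both extrema are global.
\end{proof}

The condition on $\phi_1$ cannot be removed. Start at the origin along the positive $x$-axis, with $O=(10r,-r/2)$. The LSL path with $a=0$ and $b=\arccos\frac34$ satisfies \eqref{eq:join}, and its length is $r(10+b-2\sin b)<10r$. An LSL path with $H=0$ has $O$ ahead of it on the line of its segment. It needs $\phi_1>\pi$, because $O$ is below the axis, and it has $L_S>8r$. Its length thus exceeds $(8+\pi)r$, so it is not the shortest LSL path.

\subsection{Counter clockwise tangential direction}

\begin{prop}\label{prop:ccw}
Under Assumptions \ref{as:far} and \ref{as:rad}, let $L(\alpha)$ be the length of the LSL path, or of the RSL path, with counter-clockwise arrival. There is a position $\alpha_0$ at which the last arc vanishes, and
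\[
L(\alpha)=L(\alpha_0)+r\,\big((\alpha-\alpha_0)\bmod 2\pi\big).
\]
Hence $L$ is linear except for a jump at $\alpha_0$, where it is least.
\end{prop}

\begin{proof}
As observed in \cite{manyam}, here $C_2=C_3$. So the first arc and the segment are the same for all $\alpha$. The segment touches $C_3$ at some position $\alpha_0$, and the path follows $C_3$ from there to $\alpha$.
\end{proof}

\section{Summary of results}

Propositions \ref{prop:cw} and \ref{prop:ccw} and their mirror images cover the four types in both directions. Table \ref{tab:sum} converts their conditions into positions by means of \eqref{eq:angle}. When the last arc turns against $C_3$, the only other possible jumps or extrema are at $\phi_1=0$.

\begin{table}[h]
\caption{Values of $\alpha-\theta_i-a$ modulo $2\pi$ (upper signs: clockwise arrival)}
\label{tab:sum}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
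\hline
Last arc & Local min. & Local max. & Jump\\
\hline
Against $C_3$, $\phi_1\ne0$ & $\pm5\pi/6$ & $\pm\pi/6$ & $\pm\pi/2$\\
With $C_3$ & $\pm\pi/2$ & none & $\pm\pi/2$\\
\hline
\end{tabular}
\end{table}

Since Lemma \ref{lem:slope} passes through changes of type, a vanishing first arc causes no exception when all types compete. We recover the following conclusion, known from \cite{balluchi,chen}, without the maximum principle.

\begin{corol}\label{cor:short}
Under Assumptions \ref{as:far} and \ref{as:rad}, a shortest CSC path to $C_3$ exists for either direction of arrival. In every such path the segment points at $O$, and the last arc turns against $C_3$ through the angle $\frac{\pi}{3}$.
\end{corol}

\begin{proof}
By reflection, take clockwise arrival. Deleting a full loop shortens a path, so we may suppose $|a|,|b|\le2\pi$. The pairs in this square that satisfy \eqref{eq:join} form a nonempty compact set, on which \eqref{eq:length} attains a minimum. At a minimizer, Lemma \ref{lem:slope} gives $H=0$, so $b$ is $\frac{\pi}{3}$ or $\frac{5\pi}{3}$. By \eqref{eq:H} and \eqref{eq:mono}, the second value is a strict local maximum in its family.
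\end{proof}

It is therefore enough to compare two paths, one starting with a left turn and one with a right turn. By the $4r$ criterion of \cite{bui,goaoc}, which we use only here, the shorter one is shortest among all paths of curvature at most $1/r$ that arrive in the prescribed direction.

\section{Conclusion}

We derived the characterization in \cite{manyam} of the CSC paths to a distant circle of radius $r$ from the single formula \eqref{eq:length}. The formula shows why the slope of the length is the offset of the segment from the center. A change in the point of arrival is shared between the two arcs, and both contribute length to \eqref{eq:length} at the same rate $H$. Lemma \ref{lem:slope} holds for any target radius and any distance, provided the segment has positive length. We have not treated the CCC paths, for which we refer to \cite{chen}.

\begin{thebibliography}{10}

\bibitem{dubins}
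L.~E. Dubins, ``On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents,'' \emph{Amer. J. Math.}, 79(3), pp.~497--516, 1957.

\bibitem{bui}
X.-N. Bui, J.-D. Boissonnat, P.~Sou\`eres, and J.-P. Laumond, ``Shortest path synthesis for Dubins non-holonomic robot,'' in \emph{Proc. IEEE Int. Conf. Robotics and Automation}, pp.~2--7, 1994.

\bibitem{goaoc}
X.~Goaoc, H.-S. Kim, and S.~Lazard, ``Bounded-curvature shortest paths through a sequence of points using convex optimization,'' \emph{SIAM J. Comput.}, 42(2), pp.~662--684, 2013.

\bibitem{manyam}
S.~G. Manyam, D.~Casbeer, A.~L. Von Moll, and Z.~Fuchs, ``Shortest Dubins path to a circle,'' arXiv:1804.07238, 2018; \emph{AIAA Scitech Forum}, 2019.

\bibitem{balluchi}
A.~Balluchi and P.~Sou\`eres, ``Optimal feedback control of Dubins' car tracking circular reference paths,'' in \emph{Proc. 35th IEEE Conf. Decision and Control}, pp.~3558--3563, 1996.

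\bibitem{chen}
Z.~Chen, ``On Dubins paths to a circle,'' \emph{Automatica}, 117, 108996, 2020.

\bibitem{kirszenblat}
D.~Kirszenblat, J.~Ayala, and J.~H. Rubinstein, ``A gradient descent method for the Dubins traveling salesman problem,'' arXiv:2104.05253, 2021.

\bibitem{santalo}
L.~A. Santal\'o, \emph{Integral Geometry and Geometric Probability}, Addison-Wesley, 1976, ch.~1.

\bibitem{lagache}
M.-A. Lagache, U.~Serres, and V.~Andrieu, ``Minimal time synthesis for a kinematic drone model,'' \emph{Math. Control Relat. Fields}, 7(2), pp.~259--288, 2017.

\bibitem{intercept}
S.~G. Manyam, D.~Casbeer, A.~Von Moll, and Z.~Fuchs, ``Optimal target intercept paths for vehicles with turn radius constraints,'' arXiv:1810.02676, 2018.

\end{thebibliography}

\section{Appendix A}

\subsection{Proof of Lemma \ref{lem:slope}}

\begin{proof}
Let $c=a+b-\alpha$ for the given path. We preserve \eqref{eq:angle} by putting $a=\alpha+c-b$, and solve
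\[
F(\alpha,b):=h_2(b)-h_1(\alpha+c-b)=0 .
\]
The second identity in \eqref{eq:frame} gives $h_1'=-m_1$ and, since $b$ is counted backwards from arrival, $h_2'=m_2$. So $F$ is continuously differentiable, with $F_\alpha=m_1$ and $F_b=m_2-m_1=-L_S\neq0$. The implicit function theorem yields $b(\alpha)$ with $b'=m_1/L_S$. The inequality $m_1>m_2$ persists nearby, so by \eqref{eq:join} these solutions are CSC paths. Finally, \eqref{eq:length} gives
\[
L'=h_1(a)\,a'+h_2(b)\,b'=H\,(a+b)'=H. \qedhere
\]
\end{proof}

\end{document}
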